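# Proof Terms Are Sorting Derivations: The Subset Interpretation of LF Refinement Types Revisited

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refinement types for LF can be translated into predicates in LF with proof irrelevance, products and unit. Lovas and Pfenning proved this translation sound and complete, for well-typed terms over well-formed signatures and contexts, using a substantial metatheory of the refinement system. We prove the same theorems for the same translation without that metatheory. When irrelevant arguments are left blank, the translation of a sort depends only on its syntax, and the canonical inhabitants of the resulting type spell out sorting derivations rule by rule. One induction gives both directions. The remaining assertions follow from the standard substitution property of the target, whose proof we include. The only result we import is that simply typed terms have unique long normal forms.

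The identity and substitution principles for well-typed sorting judgments become corollaries. We also give a direct proof that subsorting between refinements of a common type is characterized by η-expansion.

## 1. Introduction

The logical framework LF [HHP93] represents judgments by types and derivations by canonical terms. An encoding often has to single out some terms of a type, such as the values among the expressions of a language. The system LFR of Lovas and Pfenning [LP10] does this with *sorts*, which refine types and are closed under intersection. Their running example divides the natural numbers by parity:

$$\mathit{even}\sqsubset \mathit{nat},\qquad \mathit{odd}\sqsubset \mathit{nat},\qquad z::\mathit{even},\qquad \mathit{succ}::(\mathit{even}\to \mathit{odd})\wedge(\mathit{odd}\to \mathit{even}).$$

The *subset interpretation* turns a sort $S$ into a predicate $\hat S(-)$, and a derivation that $N$ has sort $S$ into a proof of $\hat S(N)$. For example, the derivation that $\mathit{succ}\ z$ is odd becomes

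$$(\pi_1\,\widehat{\mathit{succ}})\ z\ \hat z .$$

Dependent sorts add a complication. A predicate takes as an extra argument a proof that its indices are well sorted. There may be several such proofs, so this argument is made irrelevant [Pfe01]. The main result of [LP10, §6.4] is that the interpretation is sound and complete.

That proof begins with a substitution theorem for LFR, assembled from four "proto-substitution" theorems interleaved with their LF counterparts. To substitute into a translation, it erases the translation, substitutes in LFR, and reconstructs a translation. Two further lemmas reconcile the new output with the old. Soundness is then an induction over nine clauses, several of them mutual, and completeness is a separate induction over five.

Our starting point is that the proof term above can be read backwards. Its head looks up a declaration, its projection eliminates an intersection, and its two arguments make up one use of the application rule. Three observations turn this reading into a proof.

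1. *Typing a term never inspects an irrelevant argument.* We may leave these arguments blank. The translation of sorts is then a plain recursive function, and it commutes with substitution.
2. *Every canonical proof can be read backwards.* Soundness and completeness are the two directions of one equivalence. Sort families obey the same rules as atomic terms, so the equivalence covers them too.
3. *The target fills in the blanks.* A synthesized type in the target is well formed, and a well-formed way to fill the blanks is exactly a translated derivation that the sort is well formed. So we need no substitution theorem for LFR.

One cut-elimination argument remains, the usual one for the target, and we give it in full.

The translation and its correctness theorems are due to Lovas and Pfenning [LP09, LP10]; see also [Lov10]. We take the journal version as our reference and know of no proof along other lines. On function sorts the translation has the form of a unary logical relation [BL11, RS13]. Pairs and projections record intersection derivations in [LR07, Dun14]. Gaulin and Pientka [GP23] arrange that a sort determines the type it refines, a convenience we also adopt. Our substitution argument is that of Watkins et al. [WCPW02]; see also [HL07].

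We first recall LFR (Section 2) and the target (Section 3). We then prove the interpretation correct (Section 4), apply it to subsorting (Section 5), and conclude (Section 6).

## 2. The System

### 2.1. Canonical forms

The terms, families, types and kinds of canonical LF are

$$R::=c\mid x\mid R\,N\qquad N,M::=R\mid\lambda x.N\qquad P::=a\mid P\,N$$
$$A,B::=P\mid \Pi x{:}A.B\qquad K::=\mathsf{type}\mid\Pi x{:}A.K .$$

Let $G$ range over atomic terms and families, $h$ over their heads, and $C$ over types and kinds. We omit the signature, and any part of the context that does not change. The rules are

$$\frac{h{:}C\text{ declared}}{h\Rightarrow C}\qquad
\frac{G\Rightarrow\Pi x{:}A.C\quad N\Leftarrow A}{G\,N\Rightarrow[N/x]C}\qquad
\frac{R\Rightarrow P'\quad P'\equiv P}{R\Leftarrow P}\qquad
\frac{x{:}A\vdash N\Leftarrow B}{\lambda x.N\Leftarrow\Pi x{:}A.B}.$$

In LF, $\equiv$ is α-equality. The kind $\mathsf{type}$ is well formed; $P$ is well formed if $P\Rightarrow\mathsf{type}$; and $\Pi x{:}A.C$ is well formed if $A$ is and, under $x{:}A$, so is $C$. A signature or context is well formed if each entry is well formed over the preceding ones.

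Well-typed expressions are simply typed once dependencies are erased, and we consider only simply typed expressions. We import one result.

**Fact 2.1** ([JG95]). *Every term of the simply typed λ-calculus with products and unit is βη-equal to exactly one long βη-normal form.*

Wherever a normal term is expected, an expression stands for its long normal form. Thus an atomic term used as an argument, or checked against a type, is silently η-expanded, and $(\lambda x.N)\,x$ means $N$.

Likewise $[M/x]$ means substitution followed by normalization. This agrees with hereditary substitution, which performs only β-steps and is total on simply typed expressions, by induction on the simple type of $x$ and then on the expression. By Fact 2.1 it obeys the ordinary laws: it commutes with application and projection, $[x/x]$ is the identity, and $\sigma[N/y]=[\sigma N/y]\sigma$ for fresh $y$.

All systems below admit *weakening*. They also admit *strengthening*: a variable absent from the other declarations and from the inputs of a judgment is absent from the rest of its derivation, so its declaration can be dropped. Both properties are immediate from the rules.

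### 2.2. Sorts and classes

Sorts refine types, and classes refine kinds:

$$Q::=s\mid Q\,N\qquad S,T::=Q\mid\Pi x{::}S.T\mid\top\mid S\wedge T\qquad L::=\mathsf{sort}\mid\Pi x{::}S.L\mid\top\mid L\wedge L .$$

Let $E$ range over atomic terms $R$ and sort families $Q$, and $U$ over sorts and classes.

Besides LF declarations, a signature may contain $s\sqsubset a::L$, $\ c::S$, and $s_1\le s_2$. Nothing is declared twice. A context contains declarations $x::S$. For convenience we also allow bare declarations $x{:}A$.

We regard each $\top$ as labelled by the type or kind it refines. The refinement judgment of [LP10] determines these labels, and no sorting rule inspects them. Each $U$ then has an underlying type or kind $U^*$:

$$(s\,\vec N)^*=a\,\vec N\ \text{ if } s\sqsubset a,\qquad \mathsf{sort}^*=\mathsf{type},\qquad(\Pi x{::}S.U)^*=\Pi x{:}S^*.U^*,\qquad (U_1\wedge U_2)^*=U_1^*=U_2^*.$$

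Only refinements of the same type or kind may be intersected. Put $R^*=R$, and let $\Sigma^*$ and $\Gamma^*$ be the underlying LF signature and context. We write $U\ \mathsf{wf}$ for the judgment $U\sqsubset U^*$ of [LP10].

We display the rules together with their translations, which follow the symbol $\leadsto$ and are explained in Section 4. **LFR itself is obtained by deleting the translations and the last two premises of (sub).**

$$\frac{h::U\text{ declared}}{h\Rightarrow U\leadsto\hat h}\ (\text{head})\qquad
\frac{E\Rightarrow\Pi x{::}S.U\leadsto r\quad N\Leftarrow S\leadsto p}{E\,N\Rightarrow[N/x]U\leadsto r\,N\,p}\ (\Pi\text{-E})\qquad
\frac{E\Rightarrow U_1\wedge U_2\leadsto r}{E\Rightarrow U_i\leadsto\pi_i r}\ (\wedge\text{-E})$$

$$\frac{x::S\vdash N\Leftarrow T\leadsto p}{\lambda x.N\Leftarrow\Pi x{::}S.T\leadsto\lambda x.\lambda\hat x.p}\ (\Pi\text{-I})\qquad
\frac{}{N\Leftarrow\top\leadsto\langle\rangle}\ (\top\text{-I})\qquad
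\frac{N\Leftarrow S_1\leadsto p_1\quad N\Leftarrow S_2\leadsto p_2}{N\Leftarrow S_1\wedge S_2\leadsto\langle p_1,p_2\rangle}\ (\wedge\text{-I})$$

$$\frac{R\Rightarrow Q\leadsto r}{R\Leftarrow Q\leadsto r}\ (\text{atom})\qquad
\frac{s_1\le s_2\text{ declared}\quad R\Leftarrow s_1\vec N\leadsto p\quad s_1\vec N\Rightarrow\mathsf{sort}\leadsto q_1\quad s_2\vec N\Rightarrow\mathsf{sort}\leadsto q_2}{R\Leftarrow s_2\vec N\leadsto\kappa_{s_1s_2}\,\vec N\,q_1\,q_2\,R\,p}\ (\text{sub})$$

In (head), $s\sqsubset a::L$ counts as $s::L$.

The rule *switch* of [LP10] is (atom) followed by one (sub) for each use of their rule *climb*, and the output is the same. A chain of uses of (sub) from $Q_1$ to $Q_2$ turns an output $p$ into a term $F(R,p)$. This $F$ is their *metacoercion*.

The formation judgment $U\ \mathsf{wf}\leadsto\hat U$ outputs a metafunction. Its rules are as follows.

| $U$ | Premises | $\hat U(X)$ |
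|---|---|---|
| $Q$ | $Q\Rightarrow\mathsf{sort}\leadsto q$ | $Q\,[q]\,X$ |
| $\mathsf{sort}$ | none | $X$ |
| $\top$ | none | $1$ |
| $U_1\wedge U_2$ | $U_i\ \mathsf{wf}\leadsto\hat U_i$ for $i=1,2$ | $\hat U_1(X)\times\hat U_2(X)$ |
| $\Pi x{::}S.U'$ | $S\ \mathsf{wf}\leadsto\hat S$ and $x::S\vdash U'\ \mathsf{wf}\leadsto\hat U'$ | $\Pi x{:}S^*.\,\Pi\hat x{:}\hat S(x).\,\hat U'(X\,x)$ |

A signature or context is well formed if its underlying LF part is, and each declared sort or class is well formed over the preceding entries. In addition:

- for $c::S$, the type of $c$ is $S^*$;
- for $s\sqsubset a::L$, the kind of $a$ is $L^*$;
- for $s_1\le s_2$, both families refine the same $a$ and have the same class.

The last condition permits *head replacement*. Changing the head turns a derivation of $s_1\vec N\Rightarrow L$ into one of $s_2\vec N\Rightarrow L$, and conversely. The same holds for translations.

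Finally, LFR sort-checks only what is already well typed. We make this standing assumption of [LP10] explicit.

**Definition 2.2.** A judgment in context $\Gamma$ is *well typed* if $\Sigma^*$ and $\Gamma^*$ are well formed and the following holds in LF:

- for $N\Leftarrow S$, the type $S^*$ is well formed and $N\Leftarrow S^*$;
- for $E\Rightarrow U$, the expression $E^*$ synthesizes a type or kind;
- for $U\ \mathsf{wf}$, the type or kind $U^*$ is well formed.

## 3. Proof Irrelevance

The target adds to LF the types $B_1\times B_2$ and $1$, their terms, the irrelevant function kind $B\to_{\div}K$, and irrelevant application $P\,[N]$:

$$\frac{N_1\Leftarrow B_1\quad N_2\Leftarrow B_2}{\langle N_1,N_2\rangle\Leftarrow B_1\times B_2}\qquad
\frac{}{\langle\rangle\Leftarrow1}\qquad
\frac{R\Rightarrow B_1\times B_2}{\pi_iR\Rightarrow B_i}\qquad
\frac{P\Rightarrow B\to_{\div}K\quad N\Leftarrow B}{P\,[N]\Rightarrow K}.$$

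The new types and kinds are well formed when their components are. Equality $\equiv$ now ignores the contents of brackets.

The full target of [LP10] also has irrelevant hypotheses and irrelevant functions on terms. The translation puts $\to_\div$ only in kinds, so no canonical derivation over a translated signature, context and type can use them. In particular, *terms contain no brackets*.

The following properties are standard. They hold for LF too, as a fragment of the target.

**Proposition 3.1.**

1. *(Irrelevance) Replacing declared types, or the type in a checking judgment, by equivalent ones preserves derivability. It changes synthesized types and kinds only up to $\equiv$.*
2. *(Identity) If $R\Rightarrow B$, then $R\Leftarrow B$.*
3. *(Substitution) Let $\Delta\vdash M\Leftarrow A$ and $\sigma=[M/x]$. If $\Delta,x{:}A,\Delta'\vdash J$, then $\Delta,\sigma\Delta'\vdash\sigma J$. Here $\sigma(R\Rightarrow B)$ means $\sigma R\Leftarrow\sigma B$ when the head of $R$ is $x$.*
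4. *(Regularity) Over a well-formed signature and context, if $G\Rightarrow C$, then $C$ is well formed.*

*Proof.* (1) By induction on the derivation, since $\equiv$ is a congruence preserved by substitution.

(2) By induction on the simple type of $B$. Atomic types and $1$ are immediate, and products use the projections. For $\Pi x{:}B_1.B_2$, induction gives $x\Leftarrow B_1$. Hence $R\,x\Rightarrow[x/x]B_2=B_2$, and induction applies again.

(3) By induction on the simple type of $x$, and then on the derivation of $J$. Suppose first that $J$ is a synthesis judgment with head $x$.

- For $x\Rightarrow A$, weaken the hypothesis.
- For $\pi_iR$, induction shows that $\sigma R$ checks against a product. Invert the rule for pairs.
- For $R\,N$ with $R\Rightarrow\Pi y{:}B_1.B_2$, induction and inversion give $\sigma R=\lambda y.N'$ with $y{:}\sigma B_1\vdash N'\Leftarrow\sigma B_2$. Induction also gives $\sigma N\Leftarrow\sigma B_1$. The simple type of $y$ is a proper part of that of $x$, so $[\sigma N/y]N'\Leftarrow[\sigma N/y]\sigma B_2$. This is $\sigma(R\,N)\Leftarrow\sigma[N/y]B_2$.

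Next suppose $R\Leftarrow P$ comes from $R\Rightarrow P'$ and $R$ has head $x$. Induction gives $\sigma R\Leftarrow\sigma P'$, and $\sigma P'\equiv\sigma P$, so (1) applies. In every other case, apply induction to the premises and reapply the rule.

(4) By induction on the derivation. Use weakening for heads, inversion for projections and brackets, and inversion followed by (3) for applications. ∎

## 4. Interpretation

### 4.1. Overview

For a kind $K=\Pi\vec x{:}\vec A.\mathsf{type}$, define

$$K_{\mathrm p}(H,P)=\Pi\vec x{:}\vec A.\ H\vec x\to_{\div}P\vec x\to\mathsf{type},$$

$$K_{\mathrm s}(P,H_1,Q_1,H_2,Q_2)=\Pi\vec x{:}\vec A.\ \Pi f_1{:}H_1\vec x.\ \Pi f_2{:}H_2\vec x.\ \Pi y{:}P\vec x.\ Q_1\vec x\,[f_1]\,y\to Q_2\vec x\,[f_2]\,y .$$

The translations $\Sigma\leadsto\hat\Sigma$ and $\Gamma\leadsto\hat\Gamma$ follow the formation rules for signatures and contexts. They keep LF declarations and replace the others as below. Here $a:K$ is the family being refined, and $\hat S,\hat L$ are translations over the preceding entries.

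| Declaration | Translation |
|---|---|
| $c::S$ | $\hat c:\hat S(c)$ |
| $x::S$ | $x:S^*,\quad\hat x:\hat S(x)$ |
| $s\sqsubset a::L$ | $s^\circ:K,\quad\hat s:\hat L(s^\circ),\quad s:K_{\mathrm p}(s^\circ,a)$ |
| $s_1\le s_2$ | $\kappa_{s_1s_2}:K_{\mathrm s}(a,s_1^\circ,s_1,s_2^\circ,s_2)$ |

Thus $s$ becomes a predicate, and the *formation family* $s^\circ$ classifies evidence that the indices of $s$ are well sorted. Put $(s\vec N)^\circ=s^\circ\vec N$ and $R^\circ=R$. In [LP10], our $s^\circ$, $\hat s$ and $Q^\circ$ are written $\hat s$, $\hat s/i$ and $\mathrm{form}(Q)$.

The output of a synthesis judgment is always a *spine*,

$$r::=\hat h\mid r\,M\,p\mid\pi_ir,$$

where we allow $M$ and $p$ to be arbitrary target terms.

The metafunction $\hat U$ depends on a derivation, but only inside brackets. Leaving them blank gives the *outline* $\overline U$, which needs no derivation:

$$\overline Q(X)=Q\,[\ ]\,X,\qquad\overline{\mathsf{sort}}(X)=X,\qquad\overline\top(X)=1,\qquad\overline{U_1\wedge U_2}(X)=\overline{U_1}(X)\times\overline{U_2}(X),$$

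$$\overline{\Pi x{::}S.U}(X)=\Pi x{:}S^*.\ \overline S(x)\to\overline U(X\,x).$$

Formally, a blank is a dummy constant. The context $\overline\Gamma$ is defined like $\hat\Gamma$, using outlines. Directly from the definitions,

$$\hat U(X)\equiv\overline U(X),\qquad\hat\Gamma\equiv\overline\Gamma,\qquad[M/x]\,\overline U(X)=\overline{[M/x]U}\,([M/x]X).\tag{$*$}$$

By Irrelevance, we may use $\overline\Gamma$ for $\hat\Gamma$ in any target judgment, and $\overline U$ for $\hat U$ when typing a term. As usual in the target, synthesized types are understood up to $\equiv$.

The translation respects our convention of simple typing. With indices erased, $\overline U(X)$ is a simple type unaffected by substitution, and the rules build each output at that simple type.

### 4.2. Correctness

We state the two theorems now and prove them in Section 4.4. In both, we assume $\Sigma\leadsto\hat\Sigma$ and $\Gamma\leadsto\hat\Gamma$, and that LFR judgments used as hypotheses are well typed. LFR judgments are made in $\Gamma$, LF judgments in $\Gamma^*$, and target judgments in $\hat\Gamma$. Bracketed numbers identify the clauses of the corresponding theorem of [LP10, §6.4].

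**Theorem 4.1 (Soundness).** *The signature $\hat\Sigma$ and context $\hat\Gamma$ are well formed, and the following hold.*

- **(a)** [1] *If $S\ \mathsf{wf}\leadsto\hat S$ and $N\Leftarrow S\leadsto p$, then $p\Leftarrow\hat S(N)$.*
- **(b)** [2, 4] *If $E\Rightarrow U\leadsto r$, then $U\ \mathsf{wf}\leadsto\hat U$ and $r\Rightarrow\hat U(E^\circ)$ for some $\hat U$.*
- **(c)** [3, 5] *If $U\ \mathsf{wf}\leadsto\hat U$ and $X$ has type or kind $U^*$ in LF, then $\hat U(X)$ is well formed.*
- **(d)** [4, 7] *If $Q=s\vec N$ and $Q^*\Rightarrow K$, then $Q\Rightarrow K_{\mathrm p}(Q^\circ,Q^*)$ in the target. If also $s\le s'$ is declared and $Q'=s'\vec N$, then $Q'$ synthesizes every class that $Q$ does, and $\kappa_{ss'}\vec N\Rightarrow K_{\mathrm s}(Q^*,Q^\circ,Q,Q'^\circ,Q')$.*
- **(e)** [6, 9] *Let $K$ be well formed. If $P,H$ have kind $K$, then $K_{\mathrm p}(H,P)$ is well formed. If $P,H_1,H_2$ have kind $K$ and each $Q_i$ has kind $K_{\mathrm p}(H_i,P)$, then $K_{\mathrm s}(P,H_1,Q_1,H_2,Q_2)$ is well formed.*
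- **(f)** [8] *Let $R\Rightarrow Q_1^*$ in LF, let $Q_i\ \mathsf{wf}\leadsto\hat Q_i$, and let $F$ be a metacoercion from $Q_1$ to $Q_2$. If $p\Rightarrow\hat Q_1(R)$, then $F(R,p)\Rightarrow\hat Q_2(R)$.*

**Theorem 4.2 (Completeness).**

- **(a)** [1] *If $S\ \mathsf{wf}\leadsto\hat S$, $\ N\Leftarrow S^*$ in LF, and $p\Leftarrow\hat S(N)$, then $N\Leftarrow S\leadsto p$.*
- **(b)** [2, 5] *If a spine $r$ synthesizes $B$, then there are $E,U,\hat U$ with $E\Rightarrow U\leadsto r$, $\ U\ \mathsf{wf}\leadsto\hat U$, and $B\equiv\hat U(E^\circ)$.*
- **(c)** [3] *If $p\Rightarrow Q\,[q]\,R$, then $R\Leftarrow Q\leadsto p$.*
- **(d)** [4] *If $\vec N$ are LF terms and $\kappa_{ss'}\vec N\Rightarrow B$, then $s\le s'$ is declared and $B$ is the type given in Theorem 4.1(d).*

Deleting the translation from a conclusion gives the LFR judgment asserted in [LP10]. Clause 3 is printed there with hats on $\Gamma$ and $R$ in its conclusion, which we take to be a misprint. Our $p$ may be any target term, whereas [LP10] restricts it to a grammar of proofs.

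### 4.3. Reading proofs as derivations

Fix a translation $\hat\Sigma$ of $\Sigma$. We need three facts about the underlying LF types.

**Lemma 4.3 (Typed Premises).** *If $E\Rightarrow U$ is derivable and $E^*\Rightarrow C$ in LF, then $C=U^*$. Every judgment in a derivation or translation of a well-typed judgment is well typed.*

*Proof.* The first claim is an induction on the derivation, since $(-)^*$ commutes with substitution.

For the second, consider (Π-E). As $E^*N$ is well typed, $E^*\Rightarrow\Pi x{:}A.C$ and $N\Leftarrow A$. The first claim gives $A=S^*$, which is well formed by Regularity. In (sub), both sorts have the same well-formed underlying type. The other rules need only inversion in LF. ∎

Say that a type *ends in* the family $b$ if it is atomic with head $b$, or is a function type whose codomain ends in $b$, or is a product with a factor that ends in $b$. Eliminations create no new endings. Inspecting the declarations of $\hat\Sigma$ and $\overline\Gamma$, we see that an atomic term of atomic type has:

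- a head declared in $\Sigma^*$ or $\Gamma^*$, if the family of its type is an LF family;
- a head $\hat s$, if that family is $s^\circ$;
- a head $\hat c$, $\hat x$ or $\kappa$, if that family is a predicate $s$.

**Lemma 4.4 (Conservativity).** *If $A$ is an LF type over $\Sigma^*$ and $\Gamma^*$, then $\overline\Gamma\vdash M\Leftarrow A$ if and only if $\Gamma^*\vdash M\Leftarrow A$ in LF.*

*Proof.* From right to left, use weakening. From left to right, use induction on $M$. Abstractions add bare declarations to $\Gamma$. Beneath them is an atomic term whose head has an LF type, by the list above. It therefore has no projections, and its arguments, taken from left to right, are checked against LF types. ∎

**Lemma 4.5 (Families).** *Let $Q=s\vec N$, and let $Q'=s'\vec N$ when $s\le s'$ is declared. Each of $Q^\circ$, $Q$ and $\kappa_{ss'}\vec N$ is typable in $\overline\Gamma$ if and only if $Q^*\Rightarrow K$ in LF for some $K$. They then synthesize, respectively,*

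$$K,\qquad K_{\mathrm p}(Q^\circ,Q^*),\qquad K_{\mathrm s}(Q^*,Q^\circ,Q,Q'^\circ,Q').$$

*Proof.* The declarations of $a$, $s^\circ$, $s$ and $\kappa_{ss'}$ begin with the same binders $\Pi\vec x{:}\vec A$. By Conservativity they accept the same arguments, and applying them instantiates the displayed expressions. No LF term can serve as a further argument after these binders. ∎

We now come to the central statement.

**Theorem 4.6 (Exactness).** *Let $\Gamma^*$ be well formed. Target judgments are made in $\overline\Gamma$.*

1. *If $N\Leftarrow S$ is well typed, then for every target term $p$,*
$$p\Leftarrow\overline S(N)\quad\text{if and only if}\quad N\Leftarrow S\leadsto p .$$
2. *For a spine $r$, we have $r\Rightarrow B$ if and only if $B\equiv\overline U(E^\circ)$ for some well-typed $E\Rightarrow U\leadsto r$.*
3. *Let $U\ \mathsf{wf}$ be well typed, and let $X$ be a term of type $U^*$ or a bracket-free family of kind $U^*$. The well-formed types equivalent to $\overline U(X)$ are exactly the types $\hat U(X)$ with $U\ \mathsf{wf}\leadsto\hat U$.*

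*Proof.* We prove (1) and (2) by induction on the target term, together with the following statement.

> (†) Let $V$ be an atomic sort or $\mathsf{sort}$, let $E\Rightarrow V$ be well typed with $E^*\Rightarrow V^*$, and let $p$ be atomic with a hatted head. Then $p\Leftarrow\overline V(E^\circ)$ if and only if $E\Rightarrow V\leadsto p$.

For a given term we prove (2), then (†), then (1). Lemma 4.3 keeps the judgments well typed. We use throughout that the outermost form of $\overline U(X)$ determines that of $U$.

*Clause (2).* In each case only one rule can output $r$, and we compare it with the target rules.

- $r=\hat h$. The type of $\hat h$ is $\overline U(h^\circ)$, where $h::U$ is the declaration of $h$. This matches (head).
- $r=\pi_ir'$. By induction, either side requires a translation $E\Rightarrow U\leadsto r'$ with $r'\Rightarrow\overline U(E^\circ)$. This type is a product exactly when $U=U_1\wedge U_2$, and its factors are then $\overline{U_i}(E^\circ)$. This matches (∧-E).
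- $r=r'M\,p$. Similarly, either side requires $E\Rightarrow\Pi x{::}S.U\leadsto r'$, with
$$r'\Rightarrow\Pi x{:}S^*.\ \overline S(x)\to\overline U(E^\circ x).$$
By $(*)$, the two applications are typable exactly when $M\Leftarrow S^*$ and $p\Leftarrow\overline S(M)$. The result type is then $\overline{[M/x]U}\,((E\,M)^\circ)$. By Lemmas 4.3 and 4.4, the first condition says that $E\,M$ is well typed. Given that, the second says by induction that $M\Leftarrow S\leadsto p$. This matches (Π-E).

*Statement (†).* From right to left, use (2). Conversely, suppose $p$ has the atomic type $\overline V(E^\circ)$, and let $r$ be its longest prefix that is a spine.

If $r\ne p$, then $r$ is followed by one argument $M$, and then by a projection or by nothing. But (2) shows that $r\,M$ has a function type, so both are impossible. Hence $p$ is a spine, and (2) applies to it. The types $Q\,[\ ]\,R$ and $Q^\circ$ display both the subject and its sort or class, so the translation given by (2) is one of $E\Rightarrow V$.

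*Clause (1).* We distinguish the forms of $S$.

- $S=\top$. Both sides say that $p=\langle\rangle$.
- $S=S_1\wedge S_2$. Both sides require $p=\langle p_1,p_2\rangle$. Apply induction to each component.
- $S=\Pi x{::}S_1.S_2$. Here $N=\lambda x.N'$, and both sides require $p=\lambda x.\lambda\hat x.p'$. The target premise is $p'\Leftarrow\overline{S_2}(N')$ in $\overline{\Gamma,x::S_1}$. Apply induction.
- $S=s\vec N$. Here $N$ is an atomic term $R$, and both sides require $p$ to be atomic with a hatted head or a head $\kappa$. For a hatted head, (†) matches (atom). For a head $\kappa$, comparing its result type with $s\vec N\,[\ ]\,R$ forces
$$p=\kappa_{s_1s}\,\vec N\,q_1\,q_2\,R\,p'.$$
The arguments $\vec N$ and $R$ have the required types, since the judgment is well typed. The remaining conditions are
$$q_1\Leftarrow s_1^\circ\vec N,\qquad q_2\Leftarrow s^\circ\vec N,\qquad p'\Leftarrow\overline{s_1\vec N}(R).$$
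An inhabitant of a formation family has a hatted head. So by (†) and induction, these conditions are the premises of (sub).

*Clause (3).* This is an induction on $U$. The cases $\mathsf{sort}$, $\top$ and $\wedge$ are immediate.

For $U=Q$, the equivalent types are those of the form $Q\,[q]\,X$. By Lemma 4.5, such a type is well formed exactly when $q\Leftarrow Q^\circ$. By (†), this means $Q\Rightarrow\mathsf{sort}\leadsto q$.

For $U=\Pi x{::}S.U'$, the equivalent types are $\Pi x{:}S^*.\Pi\hat x{:}B_1.B_2$ with $B_1\equiv\overline S(x)$ and $B_2\equiv\overline{U'}(X\,x)$. By Identity and inversion, $x$ has type $S^*$ and $X\,x$ has type or kind $U'^*$. Apply induction to $S$ in $\Gamma,x{:}S^*$, and to $U'$ in $\Gamma,x::S$. By weakening and strengthening, $S$ has the same translations in $\Gamma,x{:}S^*$ as in $\Gamma$. This matches the formation rule for $\Pi$. ∎

### 4.4. Consequences

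*Proof of Theorems 4.1 and 4.2.* We begin with Theorem 4.1(e). Under $\vec x{:}\vec A$, Identity shows that $P\vec x$, $H\vec x$ and $H_i\vec x$ are types, and that $Q_i\vec x$ has kind $H_i\vec x\to_\div P\vec x\to\mathsf{type}$. The formation rules finish the argument.

Next, $\hat\Sigma$ and $\hat\Gamma$ are well formed, by induction on their length. Theorem 4.1(e) covers the declarations of $s$ and $\kappa$. Exactness (3) covers those of $\hat c$, $\hat x$ and $\hat s$, taking $X$ to be $c$, $x$ and $s^\circ$. For the last two, we first append the LF declaration $x{:}S^*$ or $s^\circ{:}K$ to the preceding entries.

Part (a) of both theorems is Exactness (1).

For part (b) of both, Exactness (2) gives a well-typed translation $E\Rightarrow U\leadsto r$ together with a type $B\equiv\overline U(E^\circ)$ that $r$ synthesizes in $\hat\Gamma$. By Regularity **in the target**, $B$ is well formed. By Lemma 4.3 and Regularity in LF, $U^*$ is well formed. By Identity or Lemma 4.5, $E^\circ$ has type or kind $U^*$. Exactness (3) now gives a translation $U\ \mathsf{wf}\leadsto\hat U$ with $B=\hat U(E^\circ)$.

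Theorem 4.1(c) is Exactness (3). Part (d) of both theorems is Lemma 4.5, together with head replacement.

For Theorem 4.1(f), Exactness (1) gives $R\Leftarrow Q_1\leadsto p$. The chain of uses of (sub) gives $R\Leftarrow Q_2\leadsto F(R,p)$. Apply Exactness (1) again, noting that checking and synthesis agree at atomic types.

For Theorem 4.2(c), the synthesized type is well formed by Regularity. Lemmas 4.4 and 4.5 then show that $R\Leftarrow Q$ is well typed, and Exactness (1) applies. ∎

It remains to see that translations exist. The last two premises of (sub) are absent from an LFR derivation, so induction alone does not translate them. Soundness supplies them already translated.

**Theorem 4.7 (Totality).** *Every well-formed signature and context has a translation. Over these, every derivable well-typed judgment has a translation, provided that in the case of $N\Leftarrow S$ the sort $S$ is well formed.*

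*Proof.* First assume that the signature and context have translations and, in the case of $N\Leftarrow S$, that $S$ has one. We use induction on the LFR derivation.

- For (Π-E), translate the first premise. Theorem 4.1(b) gives a translation of $\Pi x{::}S.U$, and hence of $S$. So induction applies to the second premise.
- For (sub), the translation of the sort $s_2\vec N$ contains $s_2\vec N\Rightarrow\mathsf{sort}\leadsto q_2$. Head replacement gives $q_1$, and hence a translation of the sort $s_1\vec N$. Translate $R\Leftarrow s_1\vec N$ by induction and apply (sub).
- For (Π-I) and (∧-I), invert the translation of the sort. This gives the translated sorts and context needed for the premises.
- For formation of $\Pi x{::}S.U$, translate $S$ first, which translates the extended context.

The other rules are immediate. The case of formation judgments now supplies the assumed translation of $S$. By induction on length, it also supplies translations of signatures and contexts. ∎

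**Corollary 4.8 (Subset Interpretation).** *Let $\Sigma$, $\Gamma$ and $S$ be well formed, with $S^*$ well formed and $\Gamma^*\vdash N\Leftarrow S^*$ in LF. Translations $\hat\Sigma$, $\hat\Gamma$, $\hat S$ exist, and for any choice of them,*

$$\Gamma\vdash N\Leftarrow S\quad\text{if and only if}\quad\hat\Gamma\vdash p\Leftarrow\hat S(N)\text{ for some }p .$$

*Proof.* Combine Totality with Exactness (1). ∎

By Conservativity, the target has no new terms of type $S^*$. So the terms of sort $S$ are exactly the target terms of that type which satisfy $\hat S$, and an adequate encoding stays adequate under the interpretation.

## 5. Subsorting at Higher Sorts

The structural principles of LFR can now be inherited from the target.

**Corollary 5.1 (Identity and Substitution).** *For well-typed LFR judgments:*

1. *If $\Gamma\vdash R\Rightarrow S$, then $\Gamma\vdash R\Leftarrow S$.*
2. *If $\Gamma\vdash M\Leftarrow S$ and $\Gamma,x::S,\Gamma'\vdash N\Leftarrow T$, then $\Gamma,\sigma\Gamma'\vdash\sigma N\Leftarrow\sigma T$, where $\sigma=[M/x]$.*

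*Proof.* The LFR rules for terms never consult classes, so we may give every sort family the class $\Pi\vec x{::}\top.\mathsf{sort}$. Every refinement of a well-formed type is then well formed, and Totality applies to all the hypotheses.

For (1), translate $R\Rightarrow S$ to a spine. By Exactness (2) and Identity in the target, this spine checks against $\overline S(R)$.

For (2), take $m\Leftarrow\overline S(M)$ and $p\Leftarrow\overline T(N)$. In the target, substitute $M$ for $x$ and then $m$ for $\hat x$. By $(*)$, the result inhabits $\overline{\sigma T}(\sigma N)$ in $\overline{\Gamma,\sigma\Gamma'}$. The desired judgment is well typed by Substitution in LF.

In both cases, conclude by Exactness (1). ∎

We finish with the other principal result of [LP10], from their §4. *Declarative subsorting* compares refinements of a common type. It is the least preorder that contains $s_1\vec N\le s_2\vec N$ for declared $s_1\le s_2$, has $\wedge$ as meet and $\top$ as top, and satisfies

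$$\frac{S_2\le S_1\quad T_1\le T_2}{\Pi x{::}S_1.T_1\le\Pi x{::}S_2.T_2},\qquad\top\le\Pi x{::}S.\top,\qquad(\Pi x{::}S.T_1)\wedge(\Pi x{::}S.T_2)\le\Pi x{::}S.(T_1\wedge T_2).$$

The connection with η-expansion goes back to [BCD83]; see [Dun24]. The forward direction below is the familiar one. For the converse, [LP10] passes through algorithmic systems for sorting and subsorting, but a direct induction suffices.

**Theorem 5.2 (Subsorting as η-Expansion).** *Suppose $\Sigma$ and $\Gamma^*$ are well formed, and $S^*=T^*$ is a well-formed type. Then $S\le T$ if and only if $\Gamma,x::S\vdash x\Leftarrow T$, where $x$ is η-expanded.*

*Proof.* For the forward direction, we show by induction on $S\le T$ that a well-typed $N\Leftarrow S$ implies $N\Leftarrow T$. Corollary 5.1(1) then lets us take $N=x$.

Declared inclusions use (sub). The preorder, meet, top and distributivity rules need only induction, inversion and the introduction rules. For the rule comparing two function sorts, we have $N=\lambda x.N'$ with $x::S_1\vdash N'\Leftarrow T_1$. Identity and induction give $y::S_2\vdash y\Leftarrow S_1$. Substituting $y$ for $x$ and renaming gives $x::S_2\vdash N'\Leftarrow T_1$. Induction then replaces $T_1$ by $T_2$.

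For the converse we prove a more general claim.

> If $\Gamma\vdash R\Leftarrow T$ is derivable and well typed, with $R$ atomic and η-expanded, then there are finitely many $S_i$ with $\Gamma\vdash R\Rightarrow S_i$ and $\bigwedge_iS_i\le T$.

When $R$ is a variable of sort $S$, each $S_i$ comes from $S$ by (∧-E). So in that case the claim gives $S\le T$.

We use induction on the simple type of $R$, and then on $T$. For $\top$ take no sorts, and for an intersection combine the two families. For an atomic sort, the derivation is (atom) followed by uses of (sub), which gives a single $S_1\le T$.

For $T=\Pi y{::}T_1.T_2$, inversion gives $\Gamma,y::T_1\vdash R\,y\Leftarrow T_2$. By induction there are $V_i$ with $R\,y\Rightarrow V_i$ and $\bigwedge_iV_i\le T_2$. Each of these derivations ends with (Π-E) followed by uses of (∧-E). With strengthening, this gives

$$\Gamma\vdash R\Rightarrow\Pi y{::}W_i.W_i',\qquad\Gamma,y::T_1\vdash y\Leftarrow W_i,\qquad W_i'\le V_i .$$

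The variable $y$ has a smaller simple type than $R$, so induction gives $T_1\le W_i$. Therefore

$$\bigwedge_i\Pi y{::}W_i.W_i'\ \le\ \bigwedge_i\Pi y{::}T_1.V_i\ \le\ \Pi y{::}T_1.\bigwedge_iV_i\ \le\ T .\qquad∎$$

## 6. Conclusion

The subset interpretation is correct because the canonical proofs of a translated sort are its sorting derivations, written as terms. Proof irrelevance lets us establish this before asking whether any sort is well formed. Well-formedness then comes back from the target, so no substitution argument specific to refinements is needed.

We have simplified the proof and left the translation unchanged. Translated signatures are as large as before, so the practical case that Lovas and Pfenning make for primitive refinement types still stands.
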